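# ON DEVROYE'S BOUND FOR A DENSITY WITH A GIVEN CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devroye's generator for a random variable with a given characteristic function $\phi$ rests on the bound $f(x)\le\min(c,k/x^2)$ for its density. We prove this bound, with the original constants, when $\phi'$ is locally absolutely continuous and $\phi$ and $\phi''$ are integrable. The tail estimate comes from one classical inequality for a second difference of $\phi$, and requires no partial integration, boundary terms or moments. The same argument covers integrable characteristic functions that are indefinite integrals of functions of bounded variation.

## 1. INTRODUCTION

Suppose that a random variable $X$ is to be simulated, and that only its characteristic function $\phi$ is available. The *rejection* method and the *ratio-of-uniforms* method [1] both call for an upper bound on the density $f$, so this bound has to be read off from $\phi$. Devroye [2, Inequality 1] showed that $f(x)\le\min(c,k/x^2)$, where $2\pi c=\int|\phi|$ and $2\pi k=\int|\phi''|$. He assumed that $\phi$ is twice differentiable and that $\phi$, $\phi'$ and $\phi''$ are integrable and absolutely continuous.

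We know of two earlier routes to this bound.

* *Partial integration* [2]. One quotes the inversion theorem and integrates by parts twice over the real line. A complete proof must also dispose of the boundary terms, by deducing from the hypotheses that $\phi$ and $\phi'$ vanish at infinity. Corners of $\phi$ call for a separate calculation.
* *Weighting*, used by Barabesi and Pratelli [3] for integer-valued variables (see also [4]). One inverts both $E(e^{itX})$ and $E(X^2e^{itX})$. To reach Devroye's statement in this way, one must prove that twice differentiability of $\phi$ forces $E(X^2)<\infty$, and then differentiate twice under the expectation.

In this note we shift $\phi$ instead. The tail bound then reduces to the single line (4) below, which uses the translation invariance of the integral, the fundamental theorem of calculus and Tonelli's theorem. The original proof is already short, and the saving lies in the auxiliary facts that are no longer needed, not in the number of printed lines. We also prove the inversion formula, which the original proof quotes, so that no theorem on characteristic functions is assumed.

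The devices themselves are classical. Estimating Fourier coefficients by differences goes back to Lebesgue; see [5, Ch. II], and [6, 7] for higher differences and Fourier integrals. Inversion by smoothing is a textbook argument [8, Ch. XV], and the change of variables in Lemma 1 is that of Kinderman and Monahan [1]. Our contribution is only to assemble them into a more economical proof of the results of [2].

## 2. MAIN RESULTS

Write $\phi(t)=E(e^{itX})$. Integrals without limits extend over the real line, and $k/0$ is read as $+\infty$. The hypotheses of the following statement are implied by those of [2].

**Inequality 1.** *Let $\phi$ be differentiable, let $\phi'$ be absolutely continuous on bounded intervals, and suppose that*

$$c=\frac1{2\pi}\int|\phi(t)|\,dt<\infty,\qquad k=\frac1{2\pi}\int|\phi''(t)|\,dt<\infty. \tag{1}$$

*Then*

$$f(x)=\frac1{2\pi}\int e^{-itx}\phi(t)\,dt \tag{2}$$

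*is a density of $X$, and for every $x$,*

$$f(x)\le g(x):=\min\left(c,\frac{k}{x^2}\right). \tag{3}$$

*Proof.* **The bound.** Clearly $|f|\le c$. For $h>0$, put $\Delta\phi(t)=\phi(t+h)-\phi(t)$. Replacing $\phi(t)$ by $\phi(t+h)$ multiplies the integral (2) by $e^{ihx}$, so replacing $\phi$ by $\Delta^2\phi$ multiplies it by $(e^{ihx}-1)^2$. Hence

$$|e^{ihx}-1|^2\,|f(x)|\le\frac1{2\pi}\int|\Delta^2\phi(t)|\,dt=\frac1{2\pi}\int\left|\int_0^h\!\!\int_0^h\phi''(t+u+v)\,du\,dv\right|dt\le kh^2, \tag{4}$$

where the last step follows by taking the modulus inside and integrating first in $t$. Divide by $h^2$ and let $h\downarrow0$ to get $x^2|f(x)|\le k$.

**The density.** This is the usual inversion formula, and it uses only $c<\infty$. Let $Z$ be standard Cauchy and independent of $X$. For $\varepsilon>0$, the density of $\varepsilon Z$ at $y$ is

$$\frac{\varepsilon}{\pi(\varepsilon^2+y^2)}=\frac1{2\pi}\left(\frac1{\varepsilon+iy}+\frac1{\varepsilon-iy}\right)=\frac1{2\pi}\int e^{-ity-\varepsilon|t|}\,dt.$$

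Put $y=x-X$ and take expectations. By Fubini's theorem, $X+\varepsilon Z$ has density

$$f_\varepsilon(x)=\frac1{2\pi}\int e^{-itx-\varepsilon|t|}\phi(t)\,dt.$$

As $\varepsilon\downarrow0$, dominated convergence gives $2\pi\sup|f_\varepsilon-f|\le\int(1-e^{-\varepsilon|t|})|\phi(t)|\,dt\to0$. Thus $f\ge0$, and for every continuous $w$ with compact support,

$$E\,w(X)=\lim_{\varepsilon\downarrow0}E\,w(X+\varepsilon Z)=\lim_{\varepsilon\downarrow0}\int wf_\varepsilon=\int wf.$$

Letting $w\ge 0$ increase to the indicator of an open interval shows that $f$ is a density of $X$. ∎

To turn (3) into a generator, one needs the area under $g$, a way of sampling from $g$, and an acceptance test. One change of variables supplies all three. Note that $c,k>0$, because $g$ dominates a density.

**Lemma 1.** *Let $c,k>0$, let $g$ be as in (3), and let $V_1,V_2$ be independent and uniform on $(-1,1)$. Put*

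$$Y=\sqrt{\frac kc}\,\frac{V_1}{V_2},\qquad T=cV_2^2,\qquad A=4\sqrt{kc}.$$

*Then $(Y,T)$ has density $1/A$ on $D=\{(y,s):0<s<g(y)\}$ and zero elsewhere. In particular, $Y$ has density $g/A$, and $\int g=A$.*

*Proof.* The map $(y,s)\mapsto\big(y\sqrt{s/k},\sqrt{s/c}\big)$ is a smooth bijection from $D$ onto $(-1,1)\times(0,1)$, with constant Jacobian $1/(2\sqrt{kc})$. The pair $(V_1\operatorname{sign}V_2,|V_2|)$ has density $1/2$ on this rectangle, and its inverse image is $(Y,T)$. ∎

**Algorithm**

(1) Draw a fresh pair $V_1,V_2$ and form $Y$ and $T$ as in Lemma 1.

(2) Compute $f(Y)$ from (2). Return $Y$ if $T<f(Y)$, and otherwise repeat from step 1.

Assume, as in [2], that the comparison in step 2 can be decided. By (3) and Lemma 1, for every Borel set $B$,

$$P\big(Y\in B,\ T<f(Y)\big)=\frac1A\int_Bf.$$

Each round therefore succeeds with probability $1/A$, and given success, $Y$ has density $f$. Since the rounds are independent, the output has density $f$, and the number of rounds is geometric with mean

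$$A=\frac2\pi\left(\int|\phi|\int|\phi''|\right)^{1/2}.$$

*Remark 1.* The algorithm of [2] draws a third variable $U$, uniform on $(0,1)$, and accepts when $Ug(Y)<f(Y)$. Since $Y$ has density $g/A$, the pair $(Y,Ug(Y))$ is also uniform on $D$. The argument above thus proves the validity and the expected cost of that algorithm as well. Its connection with the ratio-of-uniforms method is noted in [2, Remark 2].

*Remark 2.* Neither the integrability of $\phi'$ nor the continuity of $\phi''$ was used. In fact, smoothness entered only through the estimate

$$\int|\Delta^2\phi(t)|\,dt\le2\pi kh^2\qquad(h>0). \tag{5}$$

For integrable $\phi$, any constant $k$ that satisfies (5) may be used in (3) and in the algorithm.

## 3. IMPROVEMENTS AND EXAMPLES

Characteristic functions such as $e^{-|t|}$ have corners, and are treated separately in [2, Remark 5]. By Remark 2, we only have to check (5). Let $\mathrm{TV}(\psi)$ denote the total variation of $\psi$ on the real line. Bounds of the following type are familiar with the roles of $f$ and $\phi$ exchanged (see, e.g., [9, Lemma 4]).

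**Inequality 2.** *Let $\phi$ be integrable, and suppose that it is an indefinite integral of a function $\psi$ with $\mathrm{TV}(\psi)<\infty$. Then (2) is a density of $X$, and (3) holds with $c$ as in (1) and $k=\mathrm{TV}(\psi)/(2\pi)$.*

*Proof.* We have $\Delta^2\phi(t)=\int_0^h\Delta\psi(t+u)\,du$. Cutting the line into intervals of length $h$ gives

$$\int|\Delta^2\phi|\le h\int|\Delta\psi|=h\int_0^h\sum_{n\in\mathbb Z}\big|\psi(t+nh+h)-\psi(t+nh)\big|\,dt\le h^2\,\mathrm{TV}(\psi).$$

This is (5). ∎

**Example 1**

*Real characteristic functions with corners.* Let $\phi$ be integrable and real, hence even. Suppose that on $(0,\infty)$ it has an absolutely continuous derivative and $\phi''$ is integrable. Take $\psi=\phi'$ away from the origin and $\psi(0)=0$. Adding the jump at the origin to the variation on the two half-lines, we obtain

$$k=\frac1\pi\left(|\phi'(0+)|+\int_0^\infty|\phi''(t)|\,dt\right).$$

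If instead $\phi$ has these properties on $(0,\alpha)$ and vanishes on $[\alpha,\infty)$, take $\psi(t)=0$ for $|t|\ge\alpha$. The jumps at $\pm\alpha$ now contribute, and

$$k=\frac1\pi\left(|\phi'(0+)|+|\phi'(\alpha-)|+\int_0^\alpha|\phi''(t)|\,dt\right).$$

These are formulas (8) and (11) of [2].

**Example 2**

*The triangular characteristic function.* For $\phi(t)=(1-|t|)_+$, the derivative has jumps of sizes 1, 2 and 1. Thus $c=1/(2\pi)$ and $k=2/\pi$, as in [2]. The density $f(x)=(1-\cos x)/(\pi x^2)$ satisfies $f(0)=c$ and $\pi^2f(\pi)=k$. Hence the factor $1/(2\pi)$ cannot be lowered in either constant of Inequality 2.

**Example 3**

*Convex characteristic functions.* Let $\phi$ be real, integrable and convex on $(0,\infty)$, with $\phi'(0+)$ finite. Its right derivative increases from $\phi'(0+)$ to 0 on the positive half-line, so Inequality 2 holds with $k=2|\phi'(0+)|/\pi$.

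A side remark in [2], formula (10) there, states that this constant can be halved when $\phi''$ is also decreasing. We do not recover that statement, because it fails as printed. Consider the mixture of triangular characteristic functions

$$\phi(t)=\int_0^1\left(1-\frac{|t|}{s}\right)_+4s(1-s^2)\,ds.$$

On $(0,\infty)$, the function $\phi''(t)=4(1-t^2)_+$ is nonnegative, nonincreasing and absolutely continuous, and $|\phi'(0+)|=8/3$. Mixing the corresponding densities gives

$$\pi x^2f(x)=\int_0^14(1-s^2)(1-\cos sx)\,ds.$$

At $x=2\pi$ this equals $8/3+2/\pi^2$, which exceeds $|\phi'(0+)|$. Mixing in $e^{-|t|}$ with a small weight makes $\phi''$ strictly decreasing and preserves the strict inequality. The main inequality and the algorithm of [2] are unaffected.
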